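\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Analytic rigidity for generalized barycenters]{Analytic rigidity for generalized Wasserstein barycenters with transverse projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generalized Wasserstein barycenter reconciles $p$ disagreeing projections of a measure by moving each of them with a transport map. We consider any part of a barycenter that has a density on a $C^1$ submanifold along which the projections are pairwise transverse. We prove that, on this part, the transport maps coincide with countably many real analytic maps. No regularity of the data is assumed. Each analytic piece is determined by finitely many parameters, and is polynomial if the submanifold is open. The same rigidity holds for the potentials of multi-marginal transport problems with an analytic cost. For pairwise transverse projections, we also reduce the barycenter problem to finitely many equations near non-degenerate consistent data.
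\end{abstract}

\maketitle

\section{Introduction}

Wasserstein barycenters \cite{AC} are a standard way of averaging probability measures. Delon, Gozlan and Saint-Dizier \cite{DGS} extended them to the situation, typical of tomography, in which each measure describes only a linear view of the unknown. Given linear maps $P_i:\R^d\to\R^{d_i}$, positive weights $\lambda_i$ and data $\nu_i\in\PP_2(\R^{d_i})$, a generalized barycenter is a solution of
\begin{equation}\label{GWB}\tag{GWB}
\min_{\gamma\in\PP_2(\R^d)}\mathcal F(\gamma),\qquad \mathcal F(\gamma)=\sum_{i=1}^p\lambda_iW_2^2(P_i\#\gamma,\nu_i).
\end{equation}
They prove existence and duality, relate \eqref{GWB} to multi-marginal transport, and treat Gaussian data. Uniqueness is known in the presence of a full-dimensional prior \cite{AABC}, and for sufficiently many random projections of a discrete measure \cite{TFD}. For general data that disagree, the compromise made by the barycenter is explored in \cite{DGS} numerically. The purpose of this paper is to describe it.

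The compromise is encoded in the optimal maps $T_i$ sending $P_i\#\gamma$ to $\nu_i$. For classical barycenters, such maps can be as irregular as the data, and smoothness has to be deduced from that of the densities \cite{Caf}. We show that generalized barycenters have a regime in which the opposite happens. Call a submanifold of $\R^d$ \emph{transverse} if every pair $(P_i,P_j)$, $i\ne j$, is a submersion on it. For projections on lines, this means that no two of the forms $P_i$ are proportional on a tangent space. Our main result is the following.

\smallskip
\emph{For arbitrary data, wherever a barycenter has a density on a transverse $C^1$ submanifold, the maps $T_i$ are real analytic on each of countably many pieces.}
\smallskip

The data merely select the pieces from a list that depends only on the $P_i$ and the $\lambda_i$, and whose members are determined by finitely many parameters. All other irregularities of the data are passed on to the barycenter.

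The result also applies to multi-marginal transport with any analytic cost. In that setting, optimal plans of high dimension are known through examples \cite{CN,DGN,GZ}. The closest general result is that of Pass \cite{Pass}, who places the support of an optimal plan in a Lipschitz manifold whose dimension is controlled by the second derivatives of the cost. We are not aware of an earlier theorem giving analyticity of the potentials for arbitrary marginals.

The proof concerns an inequality $\sum_ig_i\circ P_i\ge0$ that is an equality on a subset of positive measure of a submanifold. Identities of this form are the abelian relations of web geometry \cite{PP}, and the principle that measurable solutions of functional equations are regular is developed in \cite{Jarai}. Those theories start from a given smooth family of foliations. Here the submanifold is only $C^1$, and the identity alone implies nothing, since any $C^1$ functions $g_i$ satisfy it on the zero set of their sum. Moreover it holds on a set that may have empty interior. On such a set, second derivatives need not commute \cite{Alberti}, and a function with zero derivative need not be constant. We overcome this with an averaging estimate, in the spirit of the self-correction argument of \cite{BLR}, which allows Cartan's method of prolongation \cite{EDS} to be run on sets of positive measure. No non-degeneracy of the Hessian is needed.

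The paper is organized as follows. Section \ref{sec:reminder} recalls the potentials of \eqref{GWB}. Section \ref{sec:rigidity} states the rigidity theorem and derives its consequences, and Section \ref{sec:proof} proves it. In Section \ref{sec:near}, we show that the analytic regime is stable: when $\R^d$ is transverse, all bounded densities close to suitable consistent data are corrected by polynomial maps, which solve finitely many equations. Section \ref{sec:examples} gives examples. Our results do not describe fractal parts of a barycenter, and transversality excludes overlapping views such as two planes of $\R^3$. We show that it cannot be dropped.

\section{A short reminder on potentials and transport maps}\label{sec:reminder}

Throughout, $p\ge2$, $d_i\ge1$, the $P_i$ are surjective, and $\bigcap_i\ker P_i=\{0\}$. The last condition is not a restriction \cite[Section 3.1]{DGS}. By \cite[Section 3]{DGS}, problem \eqref{GWB} has solutions, and its value is that of the multi-marginal problem with marginals $\nu_i$ and cost
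\[
c_0(z)=\min_{x\in\R^d}\sum_i\lambda_i|z_i-P_ix|^2 .
\]
We use Kellerer's duality theorem \cite{Kellerer} in the following form. If a continuous nonnegative cost is bounded by a sum of integrable functions of the separate variables, then there are Borel functions $u_i\in L^1(\nu_i)$, with values in $[-\infty,\infty)$, such that $\sum_iu_i(z_i)$ is everywhere below the cost and $\sum_i\int u_i\,d\nu_i$ is the optimal value. The next statement is a standard consequence.

\begin{proposition}\label{prop:pot}
There are functions $g_i:\R^{d_i}\to\R$ such that $\lambda_i|\cdot|^2-g_i$ is convex and $F=\sum_ig_i\circ P_i$ is nonnegative, with the following properties. Each $g_i$ is differentiable at every point of $P_i(\{F=0\})$. Every solution $\gamma$ of \eqref{GWB} is concentrated on $\{F=0\}$, and the only optimal coupling of $P_i\#\gamma$ and $\nu_i$ is induced by
\[
T_i=\id-\frac{\nabla g_i}{2\lambda_i}.
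\]
\end{proposition}

\begin{proof}
Take the functions $u_i$ for the cost $c_0$ and set $g_i(s)=\inf_z\{\lambda_i|z-s|^2-u_i(z)\}$. Then $g_i<+\infty$ and $F\ge0$, so each $g_i$ is finite, and $\lambda_i|\cdot|^2-g_i$ is convex. If $F(x)=0$ and $\xi_i$ is a supergradient of $g_i$ at $P_ix$, then $\sum_iP_i^T\xi_i=0$. Since $P_i^T$ is injective, each $\xi_i$ is unique, which gives differentiability.

Let $X$ have law $\gamma$, and glue optimal couplings $(P_iX,Z_i)$ with $Z_i\sim\nu_i$. We have
\[
0\le F(X)\le\sum_i\big(\lambda_i|Z_i-P_iX|^2-u_i(Z_i)\big),
\]
and the right-hand side has mean zero. So almost surely $F(X)=0$ and $Z_i$ attains the infimum defining $g_i(P_iX)$. Hence $\nabla g_i(P_iX)=2\lambda_i(P_iX-Z_i)$.
\end{proof}

\section{Rigidity of thick barycenters}\label{sec:rigidity}

\subsection{Transverse manifolds and models}
Submanifolds are embedded and have no boundary. Analytic means real analytic.

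\begin{definition}
A subspace $H\subset\R^d$ is \emph{transverse} if $(P_i,P_j)$ maps $H$ onto $\R^{d_i}\times\R^{d_j}$ for all $i\ne j$. A $C^1$ submanifold is transverse if its tangent spaces are. A measure is \emph{thick} if it is a countable sum of measures, each of which has a density with respect to the volume measure of a transverse $C^1$ submanifold.
\end{definition}

If $\R^d$ is transverse, every absolutely continuous measure is thick. This is the case for projections on distinct lines, and for generic $P_i$ when $d_i+d_j\le d$ for $i\ne j$. By Sard's theorem, a measure $\gamma$ with a density on a $C^\infty$ submanifold is thick as soon as all the $(P_i,P_j)\#\gamma$, $i\neq j$, are absolutely continuous.

We fix an analytic function $c$ on an open set $\Omega\subset\R^d$. For barycenters, $c=0$ and $\Omega=\R^d$.

\begin{definition}
A \emph{model} consists of analytic functions $a_i$ on open sets $U_i\subset\R^{d_i}$ and of a transverse analytic submanifold $\Sigma'\subset\Omega\cap\bigcap_iP_i^{-1}U_i$, such that
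\[
F_a=c+\sum_ia_i\circ P_i
\]
vanishes on $\Sigma'$ and is nonnegative in a neighborhood of $\Sigma'$.
\end{definition}

Models do not involve the data, and they contain no arbitrary functions.

\begin{proposition}\label{prop:finite}
Let $(a,\Sigma')$ be a model and $x\in\Sigma'$. The germs of the $a_i$ at $P_ix$ are determined by $x$, by $T_x\Sigma'$, and by their Taylor polynomials of degree $p-2$.
\end{proposition}

\begin{proof}
Let $(b,\Sigma'')$ be a second model with the same parameters and different germs. Let $k\ge p-1$ be the lowest degree occurring in the Taylor series of the $b_i-a_i$, and let $h_i$ be their homogeneous parts of degree $k$. The function $F_b-F_a$ is nonnegative on $\Sigma'$ and nonpositive on $\Sigma''$ near $x$. Thus $\sum_ih_i\circ P_i$ is both nonnegative and nonpositive on the common tangent space. Lemma \ref{lem:poly} below gives $h_i=0$ for all $i$, a contradiction.
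\end{proof}

We have used a classical property of ridge functions (see \cite{Pinkus}).

\begin{lemma}\label{lem:poly}
Let $O$ be a connected open subset of a transverse subspace $H$. If $h_i\in L^1_{\rm loc}(P_iO)$ and $\sum_ih_i\circ P_i=0$ a.e.\ on $O$, then each $h_i$ is a.e.\ equal to a polynomial of degree at most $p-2$.
\end{lemma}

\begin{proof}
Fix $i$ and apply $\prod_{j\ne i}\partial_{v_j}$, with $v_j\in H\cap\ker P_j$, in the sense of distributions. Only the $i$-th term remains. The vectors $P_iv_j$ are arbitrary, so all derivatives of $h_i$ of order $p-1$ vanish.
\end{proof}

\subsection{The rigidity theorem}

\begin{theorem}\label{thm:main}
Let $g_i:\R^{d_i}\to\R\cup\{+\infty\}$ be Borel functions such that
\[
F=c+\sum_{i=1}^pg_i\circ P_i\ge0\quad\text{on }\Omega,
\]
and let $\Gamma=\{F=0\}$. Let $\Sigma\subset\Omega$ be a transverse $C^1$ submanifold of dimension $r$. Then, up to an $\HH^r$-null set, $\Gamma\cap\Sigma$ is a countable union of compact sets $E$, for each of which there is a model $(a,\Sigma')$ with $E\subset\Sigma'$ such that, for every $x\in E$:
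\begin{enumerate}
\item for each $i$, the set $\{g_i=a_i\}$ contains $P_ix$ and has density one at $P_ix$;
\item the set $\Gamma\cap\Sigma'$ has density one in $\Sigma'$ at $x$.
\end{enumerate}
\end{theorem}

The manifold $\Sigma'$ may have a larger dimension than $\Sigma$, since $\Sigma$ can be an arbitrary transverse submanifold of a larger contact set. If $\HH^{r+1}(\Gamma)=0$, item (2) excludes this, and $\Gamma\cap\Sigma$ is covered, up to a null set, by countably many analytic manifolds of dimension $r$.

\subsection{Consequences for barycenters and multi-marginal transport}

\begin{theorem}\label{thm:gwb}
Let the $\nu_i\in\PP_2(\R^{d_i})$ be arbitrary, let $\gamma$ solve \eqref{GWB}, and let $\gamma'\le\gamma$ be thick. Then $\gamma'$ is concentrated on countably many compact sets $E$, for each of which there is a model $(a,\Sigma')$ with $c=0$ such that
\[
E\subset\Sigma'\qquad\text{and}\qquad T_i=\id-\frac{\nabla a_i}{2\lambda_i}\quad\text{on }P_iE,\quad i=1,\dots,p.
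\]
If $\R^d$ is transverse and $\gamma'$ is the absolutely continuous part of $\gamma$, the $a_i$ can be taken to be polynomials of degree at most $p-2$ with $\sum_ia_i\circ P_i=0$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} to the functions of Proposition \ref{prop:pot}, on each manifold in the decomposition of $\gamma'$. For $x\in E$, the function $g_i$ is differentiable at $P_ix$, so item (1) gives $\nabla g_i=\nabla a_i$ there. In the absolutely continuous case, take $\Sigma=\R^d$ and discard the null pieces. Each $\Sigma'$ is then open. Cover it by balls and apply Lemma \ref{lem:poly}.
\end{proof}

Now let $\R^d=\prod_i\R^{d_i}$, with the coordinate projections $P_i$. Taking $g_i=-u_i$ in Theorem \ref{thm:main} gives the following.

\begin{coro}
Consider a multi-marginal transport problem whose cost $c$ is analytic on $\Omega$, with arbitrary marginals. Let $\pi$ be an optimal plan, and let $u_i:\R^{d_i}\to[-\infty,\infty)$ be Borel potentials: $\sum_iu_i\circ P_i\le c$, with equality $\pi$-a.e. Every thick measure $\pi'\le\pi$ on $\Omega$ is concentrated on countably many compact sets $E$ such that each $u_i$ agrees on $P_iE$ with an analytic function.
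\end{coro}

\section{Study of the contact set}\label{sec:proof}

We prove Theorem \ref{thm:main}. Write $\sigma$ for $\HH^r$ restricted to $\Sigma$. Since $P_i$ is a submersion on $\Sigma$, the preimage of a Lebesgue null set is $\sigma$-null.

By exhaustion, it suffices to show that every Borel set $E\subset\Gamma\cap\Sigma$ of positive measure has a compact subset of positive measure with the required properties. To \emph{shrink} $E$ means to replace it by a compact subset of positive measure. We will do so finitely many times. By shrinking, we may assume that an almost sure property holds everywhere on $E$, that $E$ lies in one member of a countable Borel cover, or that a given Borel map is continuous on $E$. Derivatives of a Lipschitz function on a Borel set are those of a Lipschitz extension. Almost everywhere on the set, they depend neither on the extension nor on later shrinking.

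\subsection{An estimate on sets of positive measure}
For $x,x'\in E$ and a function $w_i$ on $P_iE$, write $\Delta w_i=w_i(P_ix')-w_i(P_ix)$.

\begin{lemma}\label{lem:key}
Let $x_0$ be a point of density of a compact set $E\subset\Sigma$. Let $D_i$ be the image under $P_i$ of the unit ball of $T_{x_0}\Sigma$, and let $\Lambda_i:\R^{m_i}\to\R^m$ be injective linear maps. There are $\varepsilon,C>0$ and, for all small $\ell>0$, Borel sets $K_i^\ell\subset P_iE\cap(P_ix_0+\ell D_i)$ such that
\[
\lim_{\ell\to0}\frac{|K_i^\ell|}{|\ell D_i|}=1,\qquad \sigma\Big(E\cap\bigcap_iP_i^{-1}K_i^\ell\Big)>0,
\]
with the following property. Let $\beta\ge0$, and let $w_i:P_iE\to\R^{m_i}$ be bounded Borel maps satisfying
\begin{equation}\label{eq:hyp}
\Big|\sum_i\Lambda_i\Delta w_i\Big|\le\varepsilon\max_i|\Delta w_i|+\beta|x-x'|\qquad\text{for }x,x'\in E\cap B(x_0,2\ell).
\end{equation}
\begin{enumerate}
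\item Each $w_i$ is Lipschitz on $K_i^\ell$.
\item If also $|Dw_i|\le\beta$ a.e.\ on $K_i^\ell$ for all $i$, the Lipschitz constants are at most $C\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $x_0=0$. Let $H=T_0\Sigma$ and $L_i=P_i|_H$, and choose coordinates in $\R^{d_i}$ such that $L_iL_i^T$ is the identity. Then $D_i$ is the unit ball. By transversality, for $i\ne j$ the ranges of $L_i^T$ and $L_j^T$ meet only at $0$, and $L_j$ maps $\ker L_i$ onto $\R^{d_j}$. In particular $\|L_jL_i^T\|\le1-3\rho$ for some $\rho>0$.

Dilate all sets by $1/\ell$ and replace $w_i(s)$ by $w_i(\ell s)/\ell$. Below, $C$ depends only on $H$, the $P_i$ and the $\Lambda_i$, and $o(1)$ tends to zero with $\ell$, uniformly in all other variables.

\smallskip
\noindent\textbf{The sets $K_i$.} Let $Q_t$ be the ball of radius $t$ in $\ker L_i$. By the inverse function theorem, there are $C^1$ embeddings $\psi_i:D_i\times Q_{2\rho}\to\Sigma\cap B(0,2)$ with
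\[
P_i\psi_i(s,z)=s,\qquad \psi_i(s,z)=L_i^Ts+z+o(1)\quad\text{in }C^1.
\]
For $j\ne i$, the map $P_j\psi_i$ takes values in $D_j$. Let $K_i$ be the set of $s\in D_i$ such that $\{z:\psi_i(s,z)\notin E\}$ has measure at most $\eta(\ell)$. Since $0$ is a point of density, we can choose $\eta(\ell)=o(1)$ so that $|D_i\setminus K_i|=o(1)$. For small $\ell$, we have $K_i\subset P_iE$.

We use the following elementary fact. If a map on a ball is $C^1$-close to an affine surjection with fixed linear part, then the images of the uniform law under the two maps are close in total variation. To see this, complete both maps by the projection on the kernel of the linear part, and change variables.

It follows that, for each $s\in K_i$, the point $\psi_i(s,z)$ belongs to $E^*=E\cap\bigcap_jP_j^{-1}K_j$ for all $z$ outside a set of measure $o(1)$. In particular $\sigma(E^*)>0$.

\smallskip
\noindent\textbf{Averaging along two fibers.} Let $O$ be the largest oscillation of a $w_i$ on $K_i$. For $\delta>0$, put
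\[
M=\max_i\sup_{s,s'\in K_i}\frac{|w_i(s)-w_i(s')|}{|s-s'|+\delta}<\infty.
\]
Extend each coordinate $f$ of $w_i$ outside $K_i$ by $\inf_{s'\in K_i}\{f(s')+M|s-s'|\}$, truncated to $[\inf_{K_i}f,\sup_{K_i}f]$. The extensions $\bar w_i$ have oscillation at most $CO$ and satisfy $|\bar w_i(s)-\bar w_i(s')|\le CM(|s-s'|+\delta)$.

Fix $i$ and $s,s'\in K_i$ with $t=|s-s'|+\delta\le\rho$. Let $Z$ and $U$ be independent and uniform on $Q_\rho$ and $Q_1$, and set
\[
X=\psi_i(s,Z),\qquad X'=\psi_i(s',Z+tU).
\]
Then $|X-X'|\le Ct$. The variables $Z$ and $Z+tU$ have densities bounded by $C$, so $X,X'\in E^*$ with probability $1-o(1)$. Apply \eqref{eq:hyp} on this event, bound all increments by $CMt$ on its complement, and take expectations. Since $\Lambda_i$ is injective,
\begin{equation}\label{eq:avg}
|w_i(s')-w_i(s)|\le C(\varepsilon+o(1))Mt+C\beta t+C\sum_{j\ne i}\big|\E[\bar w_j(P_jX')-\bar w_j(P_jX)]\big|.
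\end{equation}

Fix $j\ne i$. Apply the elementary fact to the variable $Z$, and then to $U$ conditionally on $Z$. It shows that the law of $\big(P_jX,(P_jX'-P_jX)/t\big)$ is within $o(1)$ in total variation of that of
\[
(Y,Y')=\Big(L_jL_i^Ts+L_jZ,\ L_jL_i^T\frac{s'-s}{t}+L_jU\Big).
\]
The function $(y,y')\mapsto\bar w_j(y+ty')-\bar w_j(y)$ is bounded by $CMt$ on the supports of both laws. Moreover $Y$ and $Y'$ are independent, and a translation of size $Ct$ changes the law of $Y$ by at most $Ct$ in total variation, since it can be realized by translating $Z$. Hence the $j$-th term of the sum in \eqref{eq:avg} is at most $o(1)Mt+COt$.

If $t>\rho$, we simply have $|w_i(s')-w_i(s)|\le Ot/\rho$. Altogether,
\[
M\le C(\varepsilon+o(1))M+C(\beta+O).
\]
For small $\varepsilon$ and $\ell$, this gives $M\le C(\beta+O)$, uniformly in $\delta$. Letting $\delta\to0$ proves (1), and the largest Lipschitz constant satisfies $M_0\le C(\beta+O)$.

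For (2), take $CM_0$-Lipschitz extensions from $K_i$ to $D_i$. Their differentials are bounded by $C\beta$ outside a set of measure $o(1)$. Morrey's inequality in $W^{1,d_i+1}(D_i)$ gives $O\le C\beta+o(1)M_0$. Therefore $M_0\le C\beta$.
\end{proof}

Hypothesis \eqref{eq:hyp} will come from the following remark. If $V$ is a $C^2$ submanifold and the linear map $\Lambda$ vanishes on $T_{z_0}V$, then for small $\delta$,
\begin{equation}\label{eq:chord}
|\Lambda(z-z')|\le C\delta|z-z'|\qquad\text{for }z,z'\in V\cap B(z_0,\delta).
\end{equation}

\subsection{Analytic hulls}
Let $J:E\to\R^n$ be Borel. A \emph{hull} of $J$ is an analytic submanifold $V\supset J(E)$ such that $\sigma(J^{-1}V')=0$ for every analytic submanifold $V'$ of smaller dimension. A hull exists after shrinking $E$: take the least dimension for which some preimage has positive measure. It remains a hull under further shrinking.

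\begin{lemma}\label{lem:hull}
Let $V$ be a hull of $J$.
\begin{enumerate}
\item[(a)] Let $f$ be analytic on an open subset of $V$. For a.e.\ $x$, if $f(J(x))=0$ then $f$ vanishes near $J(x)$. An analytic matrix-valued map on $V$ has constant rank near $J(x)$ for a.e.\ $x$.
\item[(b)] Two hulls of $J$ coincide near $J(x)$ for a.e.\ $x$.
\item[(c)] Let $\Phi$ be an analytic map on $V$. After shrinking $E$ and restricting $V$ to an open subset, $\Phi$ is a submersion from $V$ onto a hull of $\Phi\circ J$.
\item[(d)] If $J$ is Lipschitz, then $DJ(x)(T_x\Sigma)\subset T_{J(x)}V$ for a.e.\ $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a zero of finite order, some partial derivative of $f$ in a chart vanishes and has a nonzero differential. Such zeros therefore lie in countably many analytic hypersurfaces of $V$. This proves the first part of (a), and the second follows by considering minors. For (b), apply (a) on each hull to local equations of the other.

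For (c), the constant rank theorem gives a submersion onto an analytic submanifold $W$. An analytic submanifold of smaller dimension meets $W$ inside countably many hypersurfaces of $W$, whose preimages are hypersurfaces of $V$. So $W$ is a hull. For (d), compose local equations of $V$ with $J$ and differentiate at points of density of $E$.
\end{proof}

\subsection{Construction of the jets}
Let $\alpha$ denote multi-indices in $\mathbb N^{d_i}$, and let $e_m$ be the basis vectors. We construct Borel functions $g_{i,\alpha}$ on $P_iE$, with $g_{i,0}=g_i$, satisfying the following.

\smallskip
\noindent$(\mathrm A_n)$ \emph{The $g_{i,\alpha}$ are defined for $|\alpha|\le n+1$. For $|\alpha|\le n$, they are Lipschitz and $\partial_mg_{i,\alpha}=g_{i,\alpha+e_m}$ a.e.}
\smallskip

For $k\le n+1$, put
\[
J_k(x)=\big(x,(g_{i,\alpha}(P_ix))_{i,\,|\alpha|\le k}\big).
\]
We use coordinates $(x,y_{i,\alpha})$ on the target and write $s_i=P_ix$. Let $V_k$ be a hull of $J_k$, and let $H_k(x)$ be its tangent space at $J_k(x)$. By Lemma \ref{lem:hull}, this space is well defined for a.e.\ $x$, and we may assume that $H_{k+1}(x)$ projects onto $H_k(x)$. The contact forms are
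\[
\omega_{i,\alpha}=dy_{i,\alpha}-\sum_my_{i,\alpha+e_m}\,ds_{i,m},
\]
and $\omega^n$ denotes the family of those with $|\alpha|\le n$. They satisfy
\begin{equation}\label{eq:domega}
d\omega_{i,\alpha}=\sum_mds_{i,m}\wedge dy_{i,\alpha+e_m}=\sum_mds_{i,m}\wedge\omega_{i,\alpha+e_m}.
\end{equation}
The second expression is available when the jets of order $|\alpha|+2$ are defined.

With coefficients evaluated at $J_{n+1}(x)$, define
\[
N_n(x)=\omega^n(H_n(x))=\omega^n(H_{n+1}(x)).
\]
An element $\eta=(\eta_{i,\alpha})$ of this space has $p$ \emph{blocks}, indexed by $i$. The second part of our induction is the following.

\smallskip
\noindent$(\mathrm B_n)$ \emph{For a.e.\ $x$ and every $k\le n$, a nonzero element of $N_k(x)$ whose entries of order less than $k$ vanish has at least $k+2$ nonzero blocks.}
\smallskip

By truncating at the lowest nonzero order, $(\mathrm B_n)$ implies that
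\begin{equation}\label{eq:block}
\text{no element of $N_n(x)$ has exactly one nonzero block.}
\end{equation}

\begin{proposition}\label{prop:jets}
For every $n$, properties $(\mathrm A_n)$ and $(\mathrm B_n)$ hold after shrinking $E$.
\end{proposition}

\begin{proof}
\textbf{Initialization.} Shrink $E$ so that $g_i$ is bounded on $P_iE$. Since $\sum_ig_i\circ P_i=-c$ on $E$, Lemma \ref{lem:key}(1) applies with $\Lambda_i=1$. After shrinking, $g_i$ is Lipschitz on $P_iE$, and we let $g_{i,e_m}$ be its derivatives. This is $(\mathrm A_0)$.

Let $\bar g_i$ be Lipschitz extensions. For a.e.\ $x\in E$, the function $c+\sum_i\bar g_i\circ P_i$ is differentiable at $x$, and the set $\bigcap_iP_i^{-1}(P_iE)$ has density one in $\R^d$ at $x$. The function vanishes at $x$ and is nonnegative on this set near $x$. So its full gradient vanishes at $x$:
\[
dc+\sum_{i,m}g_{i,e_m}(P_ix)\,ds_{i,m}=0.
\]
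By Lemma \ref{lem:hull}(a), $dc+\sum_idy_{i,0}=0$ on $H_0(x)$. Subtracting, we get $\sum_i\omega_{i,0}=0$ on $H_0(x)$, which gives $(\mathrm B_0)$.

\smallskip
\noindent\textbf{Two observations.} Assume $(\mathrm A_n)$ and $(\mathrm B_n)$. For a.e.\ $x$, the kernel of $\omega^n$ on $V_{n+1}$ has constant rank near $J_{n+1}(x)$. Let $\tau,\xi\in H_{n+1}(x)$ lie in this kernel, and extend them to sections of it. Then
\begin{equation}\label{eq:bracket}
d\omega^n(\tau,\xi)=-\omega^n([\tau,\xi])\in N_n(x),
\end{equation}
and the entries of order less than $n$ vanish by \eqref{eq:domega}.

Next, let $w=(w_{i,\alpha})$ be an array of order exactly $n+1$. For $v\in T_x\Sigma$, let $v\cdot w$ be the array whose entries of order less than $n$ vanish, and
\[
(v\cdot w)_{i,\alpha}=\sum_m(P_iv)_m\,w_{i,\alpha+e_m}\qquad\text{for }|\alpha|=n.
\]
We claim that
\begin{equation}\label{eq:count}
\begin{gathered}
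\text{if $w\ne0$ and $v\cdot w\in N_n(x)$ for all $v\in T_x\Sigma$,}\\
\text{then $w$ has at least $n+3$ nonzero blocks.}
\end{gathered}
\end{equation}
Indeed, choose $i,\alpha,m$ with $w_{i,\alpha+e_m}\ne0$. If $P_iv=e_m$, then $v\cdot w\ne0$, so $(\mathrm B_n)$ gives another nonzero block $w_j$. By transversality, we can also require $P_jv=0$. Then $(\mathrm B_n)$ gives $n+2$ nonzero blocks other than $w_j$.

\smallskip
\noindent\textbf{Step 1: the jets of order $n+1$ are Lipschitz.} Let $w\in H_{n+1}(x)$ project to zero in $H_n(x)$, so that it is an array of order $n+1$. For $v\in T_x\Sigma$, the vector $DJ_n(x)v$ lies in $H_n(x)$ and is annihilated by $\omega^n$. Lift it to any $\tau\in H_{n+1}(x)$. The first expression in \eqref{eq:domega} gives $d\omega^n(\tau,w)=v\cdot w$. By \eqref{eq:bracket} and \eqref{eq:count}, $w$ cannot have exactly one nonzero block.

Shrink $E$ so that $J_{n+1}$ is continuous. Take a point of density $x_0$ at which the preceding conclusion holds, and a linear map $\Lambda$ with kernel $H_{n+1}(x_0)$. Its restriction $\Lambda_i$ to the coordinates $(y_{i,\alpha})_{|\alpha|=n+1}$ is injective for each $i$. As $J_n$ is Lipschitz, \eqref{eq:chord} gives \eqref{eq:hyp} for $w_i=(g_{i,\alpha})_{|\alpha|=n+1}$, for some $\beta$ and all small $\ell$. By Lemma \ref{lem:key}(1), these functions are Lipschitz on $P_iE$ after shrinking.

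\smallskip
\noindent\textbf{Step 2: their derivatives commute.} Let $x_0$ be a point of density of $E$ at which \eqref{eq:block} holds, and such that all the $g_{i,\alpha}$ with $|\alpha|\le n+1$ are differentiable at $s_i^0=P_ix_0$. For $|\alpha|\le n$, put
\[
w_{i,\alpha}(s)=g_{i,\alpha}(s)-\sum_mg_{i,\alpha+e_m}(s_i^0)\,s_m .
\]
The increments of $w$ are the images of those of $J_{n+1}$ under the linear map $\omega^n$ frozen at $J_{n+1}(x_0)$. Let $\Lambda$ be a linear map with kernel $N_n(x_0)$. Its restrictions $\Lambda_i$ to the blocks are injective by \eqref{eq:block}. Apply \eqref{eq:chord} to $\Lambda\circ\omega^n$. Since $J_{n+1}$ is Lipschitz, we get
\[
\Big|\sum_i\Lambda_i\Delta w_i\Big|\le C\ell|x-x'|\qquad\text{on }E\cap B(x_0,2\ell).
\]
Also $|Dw_i|\le C\ell$ a.e.\ on $K_i^\ell$. By Lemma \ref{lem:key}(2), $w_i$ is $C\ell$-Lipschitz on $K_i^\ell$.

Extend $w_{i,\alpha}$ from $K_i^\ell$ with the same Lipschitz constant, and consider $s\mapsto\ell^{-2}w_{i,\alpha}(s_i^0+\ell s)$ on $D_i$. The gradients of these functions are uniformly bounded. As $\ell\to0$, they converge in measure to the linear field $s\mapsto(Dg_{i,\alpha+e_m}(s_i^0)s)_m$. This field is therefore curl-free:
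\[
\partial_lg_{i,\alpha+e_m}(s_i^0)=\partial_mg_{i,\alpha+e_l}(s_i^0).
\]
This holds for a.e.\ $x_0$. After shrinking, we can thus define the jets of order $n+2$ unambiguously by differentiation, and $(\mathrm A_{n+1})$ holds.

\smallskip
\noindent\textbf{Step 3: proof of $(\mathrm B_{n+1})$.} Let $w=\omega^{n+1}(\xi)$, where $\xi\in H_{n+1}(x)$ and $\omega^n(\xi)=0$. For $v\in T_x\Sigma$, the vector $\tau=DJ_{n+1}(x)v$ lies in $H_{n+1}(x)$ and is annihilated by $\omega^{n+1}$. The second expression in \eqref{eq:domega} gives $d\omega^n(\tau,\xi)=v\cdot w$. We conclude by \eqref{eq:bracket} and \eqref{eq:count}.
\end{proof}

\subsection{Integration of the jets}
Let $D$ be the number of coordinates of $J_{p-2}$, and apply Proposition \ref{prop:jets} up to order $pD+1$. If $k\ge p-1$, an array cannot have $k+2$ nonzero blocks. By $(\mathrm B_k)$, the projection $H_k(x)\to H_{k-1}(x)$ is then injective. Hence $\dim V_k\le D$ for all $k\le pD+1$.

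Let $J_{i,k}(s)=(s,(g_{i,\alpha}(s))_{|\alpha|\le k})$, and let $W_{i,k}$ be a hull of $J_{i,k}\circ P_i$. By Lemma \ref{lem:hull}(c), its dimension is nondecreasing in $k$ and at most $D$. So there is $n\le pD$ such that $\dim W_{i,n+1}=\dim W_{i,n}$ for every $i$. After shrinking, the projections $W_{i,n+1}\to W_{i,n}$ are local diffeomorphisms.

On $W_{i,n+1}$, let $\mathcal D_i$ be the common kernel of the $\omega_{i,\alpha}$, $|\alpha|\le n$. The map $ds_i$ is injective on $\mathcal D_i$, because a vector in both kernels projects to zero in $W_{i,n}$. For a.e.\ $x$, the space $\mathcal D_i$ at $J_{i,n+1}(P_ix)$ contains the range of $DJ_{i,n+1}(P_ix)$, which has dimension $d_i$, and so equals this range. By \eqref{eq:domega} and $(\mathrm A_{n+1})$, the forms $d\omega_{i,\alpha}$, $|\alpha|\le n$, vanish on it. By Lemma \ref{lem:hull}(a), the rank and this vanishing persist near $J_{i,n+1}(P_ix)$ for a.e.\ $x$. Thus $\mathcal D_i$ is an involutive analytic distribution there.

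After shrinking, the Frobenius theorem gives analytic coordinates $(s_i,\kappa_i)$ on $W_{i,n+1}$ with $\ker d\kappa_i=\mathcal D_i$. Write $y_{i,0}=A_i(s_i,\kappa_i)$, with $A_i$ analytic. The function $w_i=\kappa_i\circ J_{i,n+1}$ is Lipschitz, and after shrinking we have
\[
g_i(s)=A_i(s,w_i(s))\quad\text{on }P_iE,\qquad Dw_i=0\quad\text{a.e.\ on }P_iE.
\]
It remains to make the $w_i$ constant.

By Lemma \ref{lem:hull}(c), we may assume that $\kappa=(\kappa_1,\dots,\kappa_p)$ is a submersion from $V_{n+1}$ onto an analytic submanifold $\mathcal C$. For $\xi\in H_{n+1}(x)$, the $i$-th block of $d\kappa(\xi)$ vanishes if and only if the $i$-th block of $\omega^n(\xi)$ does. By \eqref{eq:block}, at the image of a.e.\ $x_0$, no tangent vector of $\mathcal C$ has exactly one nonzero block. A linear map whose kernel is this tangent space is therefore injective on each block. Inequality \eqref{eq:chord} for $\mathcal C$ gives \eqref{eq:hyp} with $\beta=0$, for small $\ell$. By Lemma \ref{lem:key}(2), each $w_i$ is constant on $K_i^\ell$.

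After shrinking, $g_i$ therefore agrees on $P_iE$ with an analytic function $a_i$. Put $G_i=\{g_i=a_i\}$. Shrinking again, every point of $P_iE$ is a point of density of $G_i$. This is item (1) of Theorem \ref{thm:main}.

\subsection{Construction of the model}
Let $\Sigma'$ be a hull of the inclusion $E\to\R^d$, and let $r'$ be its dimension. By Lemma \ref{lem:hull}(a) and (d), after shrinking, $\Sigma'$ is transverse and $F_a$ vanishes on it. Hence $\Gamma$ contains $\Sigma'\cap\bigcap_iP_i^{-1}G_i$. As the $P_i$ are submersions on $\Sigma'$, item (2) follows.

We finally prove that $F_a\ge0$ near a.e.\ point of $E$. We use standard properties of globally subanalytic sets and maps \cite{vdDM}. Such a set is a finite union of analytic submanifolds, and its boundary in $\R^{r'}$ has dimension less than $r'$. A family of nonempty sets has a subanalytic selection. Maps are $C^1$ outside a closed null set. In a family of maps, the number of isolated points of a fiber is uniformly bounded, and so is the number of intervals of monotonicity of a coordinate along a line.

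Restrict to a small ball, so that $O=\{F_a<0\}$ is globally subanalytic. Parametrize $\Sigma'$ by a map $\psi$ that is analytic near a closed cube of $\R^{r'}$. We may assume that each $P_i\psi$ is completed to a diffeomorphism $(P_i\psi,R_i)$ by a linear map $R_i$. Since $\Sigma'$ is a hull, for a.e.\ $x=\psi(y)\in E$ either $x\notin\overline O$, or $y$ is interior to $\psi^{-1}(\overline O)$. We exclude the second case.

In that case, there is a subanalytic family of maps $\psi_t$, $t>0$, defined on a fixed neighborhood of $y$, with values in $O$ and $|\psi_t-\psi|\le t$. The bound on the intervals of monotonicity of $\psi_t-\psi$ gives $\|D\psi_t-D\psi\|_{L^1}\le Ct$ for the pointwise derivatives. So the Jacobians of the maps $(P_i\psi_t,R_i)$ are bounded away from zero outside a set whose measure tends to zero with $t$. Outside that set, these maps have uniformly bounded multiplicity. The area formula gives
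\[
\limsup_{t\to0}\big|\{y'\in B(y,\ell):P_i\psi_t(y')\notin G_i\}\big|\le C\ell^{r'-d_i}\,|B(P_ix,C\ell)\setminus G_i|=o(\ell^{r'}).
\]
Choosing $\ell$ and then $t$ small, we find a point of $O\cap\bigcap_iP_i^{-1}G_i$. At this point $F=F_a<0$, a contradiction.

Shrink $E$ a last time and replace $\Sigma'$ by $\Sigma'\setminus\overline O$. Then $(a,\Sigma')$ is a model, and Theorem \ref{thm:main} is proved. \qed

\section{Solutions of \eqref{GWB} for nearly consistent data}\label{sec:near}

\subsection{Realization of the models}
The next lemma is a converse to Theorem \ref{thm:gwb}. It shows that every model with $c=0$ arises from a barycenter, after localization and multiplication by a small constant.

\begin{lemma}\label{lem:verif}
Let $B_i\subset U_i\subset\R^{d_i}$, with $B_i$ compact convex and $U_i$ open. Let $a_i\in C^2(U_i)$ have sufficiently small norms, in terms of these sets and of the weights, and satisfy $\sum_ia_i\circ P_i\ge0$ on $\bigcap_iP_i^{-1}U_i$. Let $\gamma$ be a probability measure concentrated on the zeros of this sum in $\bigcap_iP_i^{-1}B_i$. Set
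\[
T_i=\id-\frac{\nabla a_i}{2\lambda_i},\qquad\nu_i=T_i\#(P_i\#\gamma).
\]
Then the solutions of \eqref{GWB} are exactly the measures having the same projections as $\gamma$.
\end{lemma}

\begin{proof}
Take $\zeta_i\in C_c^\infty(U_i)$ equal to one within some distance $\delta$ of $B_i$, and put
\[
g_i=\zeta_ia_i+\frac{\lambda_i}2\dist(\cdot,B_i)^2.
\]
The function $F=\sum_ig_i\circ P_i$ is nonnegative. This is clear if every $P_ix$ is within $\delta$ of $B_i$, and otherwise one of the distance terms dominates. Moreover $\lambda_i|\cdot|^2-g_i$ is strongly convex, since $|\cdot|^2-\dist(\cdot,B_i)^2$ is convex. So each $s\in B_i$ is the unique minimizer of $s'\mapsto\lambda_i|T_i(s)-s'|^2-g_i(s')$.

Let $X'$ have law $\gamma'\in\PP_2(\R^d)$, and let $Y_i\sim P_i\#\gamma$ be such that $(P_iX',T_iY_i)$ is an optimal coupling. Since $\sum_i\E g_i(Y_i)=\int F\,d\gamma=0$, we get
\[
\mathcal F(\gamma')\ge\sum_i\lambda_i\E|T_iY_i-Y_i|^2+\E F(X')\ge\mathcal F(\gamma).
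\]
Equality forces $P_iX'=Y_i$ almost surely. Conversely, $\mathcal F$ depends only on the projections.
\end{proof}

\subsection{Reduction to finitely many equations}
Assume that $\R^d$ is transverse. Let $\mathcal S$ be the space of tuples of polynomials $q=(q_i)$ with $\sum_iq_i\circ P_i=0$, and let $\mathcal S_0$ be the subspace defined by $q_i(0)=0$ for all $i$. Both are finite-dimensional by Lemma \ref{lem:poly}. For $p$ distinct lines in the plane, $\dim\mathcal S_0=(p-1)(p-2)/2$. The projections $\mu_i$ of a compactly supported probability measure satisfy
\begin{equation}\label{eq:HL}
\sum_i\int q_i\,d\mu_i=0\qquad\text{for all }q\in\mathcal S.
\end{equation}
These are the Helgason--Ludwig conditions \cite{Natterer} for finitely many views.

Let $B_i\subset\R^{d_i}$ be convex bodies such that
\begin{equation}\label{eq:fib}
\begin{gathered}
\text{for all $i$ and $s\in B_i$, there is $x$ with}\\
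P_ix=s\quad\text{and}\quad P_jx\in\operatorname{int}B_j\ \text{ for all }j\ne i.
\end{gathered}
\end{equation}
By transversality, the projections of a Euclidean ball have this property. Let $\gamma_0$ be a probability measure on $\bigcap_iP_i^{-1}B_i$ whose density $\rho_0$ lies between two positive constants.

\begin{theorem}\label{thm:near}
Under these assumptions, for every $M$ there is $\eta>0$ with the following property. Suppose that each $\nu_i$ has a density bounded by $M$, is supported within distance $\eta$ of $B_i$, and is within $\eta$ of $P_i\#\gamma_0$ in total variation. For small $q\in\mathcal S_0$, let
\[
T_i^q=\id-\frac{\nabla q_i}{2\lambda_i},\qquad\mu_i^q=(T_i^q)^{-1}\#\nu_i,
\]
using the inverse branch close to the identity. In a fixed neighborhood of $0$, there is exactly one $q$ for which the $\mu_i^q$ satisfy \eqref{eq:HL}. The solutions of \eqref{GWB} are exactly the measures with projections $\mu_i^q$, and infinitely many of them are absolutely continuous.
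\end{theorem}

\begin{proof}
Conditions \eqref{eq:HL} say that the linear form $q'\mapsto\sum_i\int q_i'\,d\mu_i^q$ on $\mathcal S_0$ is zero. They hold for $q=0$ and $\nu_i=P_i\#\gamma_0$. There, the derivative in $q$ is the positive definite form
\[
(q,q')\mapsto\sum_i\frac1{2\lambda_i}\int\nabla q_i\cdot\nabla q_i'\,d(P_i\#\gamma_0).
\]
The implicit function theorem gives a unique small solution $q$, which tends to zero with $\eta$. The $\mu_i^q$ then have densities at most $2M$, are supported close to $B_i$, and tend to $P_i\#\gamma_0$ in total variation as $\eta\to0$. By Lemma \ref{lem:lift} below, they are the projections of a measure with a density $\rho$. Lemma \ref{lem:verif}, applied with $a=q$ and with fixed convex neighborhoods of the $B_i$, describes all solutions.

Finally, choose $b>0$ with $|\{\rho\ge b\}|>0$. For small nonzero $v_i\in\ker P_i$, there is a bounded set $G$ of positive measure such that all translates $G+\sum_{i\in I}v_i$, $I\subset\{1,\dots,p\}$, lie in $\{\rho\ge b\}$. The alternating sum of their indicators has zero projections, and it is nonzero because its Fourier transform is. Adding its small multiples to $\rho$ gives infinitely many solutions.
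\end{proof}

We have used the following result. Its Fredholm argument is similar to the one used for the Schr\"odinger system in \cite{CL}.

\begin{lemma}\label{lem:lift}
There are compact neighborhoods $B_i^+$ of $B_i$ with the following property, for every $M$. Let $\mu_i$ be probability measures on $B_i^+$ with densities at most $M$, satisfying \eqref{eq:HL}. If they are close enough to $P_i\#\gamma_0$ in total variation, they are the projections of an absolutely continuous probability measure.
\end{lemma}

\begin{proof}
Extend $\rho_0$ by the constant $1$ outside $\bigcap_iP_i^{-1}B_i$. Normalize integration on the fibers of $P_i$ so as to disintegrate Lebesgue measure, and put
\[
m_i(s)=\int_{P_ix=s}\rho_0(x)\prod_{j\ne i}\mathbf 1_{B_j}(P_jx).
\]
By \eqref{eq:fib}, we can choose $B_i^+$ so that $m_i$ lies between two positive constants on it. Write the density of $\mu_i$ as $\theta_im_i$. For $P_i\#\gamma_0$, we have $\theta_i=\mathbf 1_{B_i}$, and we mark this case by the subscript $0$.

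Let $\langle h,h'\rangle=\sum_i\int h_ih_i'\,d\mu_i$, and let $(q^k)$ be a basis of $\mathcal S$. On $\prod_iL^\infty(B_i^+)$, define
\[
(\mathcal Ah)_i(s)=\frac1{m_i(s)}\int_{P_ix=s}\rho_0(x)\prod_{j\ne i}\theta_j(P_jx)\sum_lh_l(P_lx),\qquad\Pi h=\sum_k\langle h,q^k\rangle q^k.
\]
By transversality, for $j\ne i$ the integral of $|f\circ P_j|$ over a fixed bounded part of a fiber of $P_i$ is at most $C\|f\|_{L^1}$. Therefore $\mathcal A+\Pi$ is close to $\mathcal A_0+\Pi_0$ in operator norm, and $\mathcal A_0+\Pi_0$ is the identity plus an integral operator with a bounded kernel.

We show that $\mathcal A_0+\Pi_0$ is injective on $L^2$. If $h$ is in its kernel, pairing with $h$ gives
\[
\int\Big(\sum_lh_l\circ P_l\Big)^2d\gamma_0+\sum_k\langle h,q^k\rangle_0^2=0.
\]
By Lemma \ref{lem:poly} and \eqref{eq:fib}, $h$ agrees on the $B_i$ with an element of $\mathcal S$. This element is orthogonal to $\mathcal S$, and hence zero. The integral operator involves only the values on the $B_i$, so $h=0$. By the Fredholm alternative, $\mathcal A_0+\Pi_0$ is invertible on $L^2$, and then on $L^\infty$ because the kernel is bounded.

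Let $\mathbf 1=(1,\dots,1)$. Since $(\mathcal A_0+\Pi_0)(\mathbf 1/p)=\mathbf 1$, the equation $(\mathcal A+\Pi)h=\mathbf 1$ has a solution uniformly close to $\mathbf 1/p$, and in particular positive. For $q\in\mathcal S$, we have $\langle\mathcal Ah,q\rangle=0$ by the definition of $\mathcal S$, and $\langle\mathbf 1,q\rangle=0$ by \eqref{eq:HL}. Taking $q=\Pi h$ gives $\Pi h=0$. Hence $\mathcal Ah=\mathbf 1$, which shows that the density $\rho_0\prod_j(\theta_j\circ P_j)\sum_lh_l\circ P_l$ has projections $\mu_i$.
\end{proof}

\section{Examples}\label{sec:examples}

In each example, we multiply the functions $a_i$ by a small constant and obtain a barycenter from Lemma \ref{lem:verif}.

\subsection{The degree is optimal}
Take $p\ge4$ distinct lines in the plane. The $p$ polynomials $(P_ix)^{p-2}$ lie in a space of dimension $p-1$, so they satisfy a nontrivial linear relation. This gives absolutely continuous barycenters for which some $a_i$ has degree exactly $p-2$.

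\subsection{Transcendental maps occur}
In $\R^3$, take the six forms $x_k$ and $x_k+x_l$, $k<l$. We have
\[
\sum_k\big(e^{2x_k}-6e^{x_k}+3\big)+\sum_{k<l}2e^{x_k+x_l}=\big(e^{x_1}+e^{x_2}+e^{x_3}-3\big)^2.
\]
The zero set is a surface. At one of its points, the normal is proportional to $(1,2,4)$, which is not in the span of any two of the forms. The surface is therefore transverse near this point. Every density on a small piece of it is a thick barycenter for suitable data, and none of its transport maps is algebraic. Thus ``analytic'' cannot be replaced by ``algebraic'' in Theorem \ref{thm:gwb}.

\subsection{Transversality is needed}
With the same six forms, let $\varphi''$ be positive, continuous and strictly increasing, with derivative zero almost everywhere, and let $\varphi^*$ be the Legendre transform of $\varphi$. The function
\[
\Big(\varphi(x_1)+\frac{x_1^2}2\Big)+\Big(\varphi^*(x_2)+\frac{x_2^2}2\Big)-\frac{(x_1+x_2)^2}2
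\]
is nonnegative and vanishes on the $C^1$ surface $x_2=\varphi'(x_1)$, which is not transverse. Every density on a small piece of this surface is a barycenter for suitable data. Suppose that $T_1$, and hence $\varphi'$, agreed with an analytic function on a set of positive measure. Differentiating twice at points of density would show that this function is affine on some interval meeting the set in positive measure. Then $\varphi''$ would take the same value twice, which is impossible.

\end{document}
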